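# A short proof of the stationarity theorem for multivariate COGARCH(1, 1) processes

Claude

*Autonomous unpublished manuscript*

Stelzer (2010) showed that the multivariate COGARCH(1, 1) volatility process has a stationary distribution if its drift matrix is diagonalizable and a logarithmic integral of the Lévy measure is small compared with the drift. This distribution has a finite $k$th moment if the corresponding $k$th power integral is small. We derive both assertions from one elementary inequality for a weighted trace of the volatility. The proof needs no comparison process, no compound Poisson approximation, no result on univariate COGARCH processes and no tightness estimate.

When the conditions are expressed through two matrix inequalities, the same argument covers non-diagonalizable drift matrices and real moment orders, and it gives an explicit moment bound for every stationary distribution.

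## 1. Introduction

This paper gives a short and self-contained proof of the stationarity theorem [9, Theorem 4.5] for the multivariate COGARCH(1, 1) (MUCOGARCH, for short) model. The volatility process of this model takes values in the positive semidefinite matrices and solves

$$\mathrm{d}Y_t=(BY_{t-}+Y_{t-}B^*)\,\mathrm{d}t+A(C+Y_{t-})^{1/2}\,\mathrm{d}[L,L]^{\mathfrak d}_t\,(C+Y_{t-})^{1/2}A^*. \tag{1.1}$$

Here $A,B$ are real matrices, $C$ is positive definite and $[L,L]^{\mathfrak d}$ is the jump part of the quadratic variation of a Lévy process $L$ in $\mathbb R^d$. For diagonalizable $B$, the theorem gives a logarithmic condition for the existence of a stationary distribution and power conditions for the finiteness of its integer moments. It is restated in full as Theorem 4.2 below.

The proof in [9] follows the approach of Brockwell, Chadraa and Lindner [3]. A norm of $Y$ is bounded by an auxiliary scalar process, first for compound Poisson noise and then in general by an approximation theorem. The auxiliary process is identified as a univariate COGARCH volatility. The stationarity and moment theorems of [3, 5] then supply tightness and uniform moment bounds, and the Krylov–Bogoliubov theorem gives the result.

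The closest later work is that of Stelzer and Vestweber [10], who introduced the test functions $\operatorname{tr}(\eta y)^p+1$, with $\eta$ positive definite and $p>0$, for this model. They obtain uniqueness and geometric ergodicity without diagonalizability, but assume irreducibility, aperiodicity and a power moment of the Lévy measure. Their theorem therefore does not contain the one in [9].

We take the weighted trace $W_t=\operatorname{tr}(\eta(C+Y_t))$ from [10] and scale it so that $W_t=1$ when $Y_t=0$. Our main observation is that the trivial bound $\log W_T\ge0$ already forces the existence of a stationary distribution. The drift of $\log W$ is at most $-b+b/W$, its jumps add on average at most $m_0$ per unit of time, and the hypothesis gives $m_0<b$. Starting from $Y_0=0$, we get

$$\frac1T\int_0^T E(1/W_t)\,\mathrm{d}t\ \ge\ 1-\frac{m_0}{b}\ >\ 0 .$$

So the time-averaged laws cannot lose *all* of their mass at infinity, and whatever mass remains is invariant. The same calculation, applied in equilibrium to a damped power of $W$, bounds the moments.

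That a non-zero vague limit of time averages suffices for a Feller process is classical; see Beneš [1, 2]. So is the use of drift inequalities to obtain invariant measures and their moments; see Meyn and Tweedie [7], and Kevei [4] for logarithmic and power test functions in the setting of univariate generalized Ornstein–Uhlenbeck processes. We claim no novelty for these principles, and we prove the little that is needed from them. We also prove the well-definedness and the Feller property of $Y$, so that no result of [9] or [10] is assumed.

Section 2 fixes the notation and recalls two textbook formulae. Section 3 defines the volatility process, and Section 4 states the results. The proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Notation

We write $M_d(\mathbb R)$ for the real $d\times d$ matrices, $\mathbb S_d^+$ and $\mathbb S_d^{++}$ for the positive semidefinite and positive definite ones, $A^*$ for the transpose and $\sigma(A)$ for the spectrum. For symmetric matrices, $M\le N$ means $N-M\in\mathbb S_d^+$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a real or complex vector and the associated operator norm. For $X\in\mathbb S_d^+$ and $M\le N$,

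$$\|X\|\le\operatorname{tr}(X),\qquad \operatorname{tr}(MX)\le\operatorname{tr}(NX). \tag{2.1}$$

The operator $\operatorname{vec}$ stacks the columns of a matrix, so that $\operatorname{vec}(xx^*)=x\otimes x$ for $x\in\mathbb R^d$.

Let $\mathcal C_0$ be the space of continuous functions on $\mathbb S_d^+$ that vanish at infinity, and write $\mu(\varphi)=\int\varphi\,\mathrm{d}\mu$. By Helly's selection theorem, any sequence $(\mu_n)$ of probability measures on $\mathbb S_d^+$ has a subsequence along which $\mu_n(\varphi)\to\mu(\varphi)$ for all $\varphi\in\mathcal C_0$, where $\mu$ is a measure of mass at most one. We call such a $\mu$ a vague limit point.

### 2.2. Lévy processes

Throughout, $L$ is a càdlàg Lévy process in $\mathbb R^d$ with Lévy measure $\nu_L$, relative to a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. Sums over $s\le t$ run over $s\in(0,t]$. After discarding a null set,

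$$Q_t:=\sum_{s\le t}\|\Delta L_s\|^2<\infty\qquad\text{for all }t\ge0,$$

and $[L,L]^{\mathfrak d}_t=\sum_{s\le t}\Delta L_s(\Delta L_s)^*$.

The *compensation formula* (see [6, Chapter 4]) states that, for a predictable process $H\ge0$ and a Borel function $h\ge0$ with $h(0)=0$,

$$E\Big(\sum_{s\le t}H_s\,h(\Delta L_s)\Big)=E\Big(\int_0^tH_s\,\mathrm{d}s\Big)\int_{\mathbb R^d}h(x)\,\nu_L(\mathrm{d}x). \tag{2.2}$$

The *chain rule* (see [8, Chapter II]) states that, for a finite variation path $W_t=W_0+\int_0^tD_s\,\mathrm{d}s+\sum_{s\le t}\Delta W_s$ and a continuously differentiable $f$,

$$f(W_t)=f(W_0)+\int_0^tf'(W_s)D_s\,\mathrm{d}s+\sum_{s\le t}\big(f(W_s)-f(W_{s-})\big). \tag{2.3}$$

## 3. Definition of the volatility process

Fix $A,B\in M_d(\mathbb R)$ and $C\in\mathbb S_d^{++}$. For $y\in\mathbb S_d^+$ and $x\in\mathbb R^d$, put

$$J(y,x)=A(C+y)^{1/2}xx^*(C+y)^{1/2}A^*\in\mathbb S_d^+ .$$

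**Definition 3.1** ([9, Definition 3.1]). A *MUCOGARCH volatility process* is an adapted càdlàg process $Y$ in $\mathbb S_d^+$ that solves (1.1), that is,

$$Y_t=Y_0+\int_0^t(BY_s+Y_sB^*)\,\mathrm{d}s+\sum_{s\le t}J(Y_{s-},\Delta L_s),\qquad t\ge0. \tag{3.1}$$

The following basic facts are known from [9, Theorems 3.2 and 4.4] and [10, Theorem 3.3]. We obtain them together from one Picard iteration.

**Proposition 3.2.** *For each initial value $y\in\mathbb S_d^+$, equation (3.1) has a unique solution $Y^y$ in $\mathbb S_d^+$. These solutions form a time-homogeneous Markov process, and its transition operators $P_t\varphi(y)=E(\varphi(Y^y_t))$ map $\mathcal C_0$ into itself.*

A probability measure $\mu$ on $\mathbb S_d^+$ is a *stationary distribution* if $\mu(P_t\varphi)=\mu(\varphi)$ for all $t\ge0$ and $\varphi\in\mathcal C_0$. Equivalently, $Y$ is strictly stationary when $Y_0$ has law $\mu$ and is independent of $L$.

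## 4. Stationarity and moments of the volatility process

We first state the result in the form in which it will be proved.

**Theorem 4.1.** *Let $\eta\in\mathbb S_d^{++}$, $a\ge0$ and $b>0$ satisfy*

$$A^*\eta A\le a\eta,\qquad \eta B+B^*\eta\le-b\eta . \tag{4.1}$$

*Put*

$$m_0=\int_{\mathbb R^d}\log(1+a\|x\|^2)\,\nu_L(\mathrm{d}x),\qquad m_p=\int_{\mathbb R^d}\frac{(1+a\|x\|^2)^p-1}{p}\,\nu_L(\mathrm{d}x)\quad(p>0).$$

(i) *If $m_0<b$, then $Y$ has a stationary distribution.*

(ii) *If $m_p<b$ for some real $p>0$, then every stationary distribution $\mu$ has a finite $p$th moment. More precisely,*

$$\int_{\mathbb S_d^+}\left(\frac{\operatorname{tr}(\eta(C+y))}{\operatorname{tr}(\eta C)}\right)^{p}\mu(\mathrm{d}y)\le\left(\frac{b}{b-m_p}\right)^{\max(p,1)}. \tag{4.2}$$

The theorem of [9] follows from one particular choice of $\eta$. To state it, suppose that $S^{-1}BS$ is diagonal for an invertible complex matrix $S$. Define the norm $\|z\|_{B,S}=\|(S^{-1}\otimes S^{-1})z\|$ on $\mathbb R^{d^2}$ and the matrix norm $\|X\|_{B,S}=\|(S^{-1}\otimes S^{-1})X(S\otimes S)\|$ on $M_{d^2}(\mathbb R)$, so that $\|Xz\|_{B,S}\le\|X\|_{B,S}\|z\|_{B,S}$. Put

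$$\lambda=\max\Re(\sigma(B)),\qquad K_{2,B}=\max_{X\in\mathbb S_d^+\setminus\{0\}}\frac{\|X\|}{\|\operatorname{vec}(X)\|_{B,S}},\qquad \alpha_1=\|S\|^2\|S^{-1}\|^2K_{2,B}\|A\otimes A\|_{B,S}.$$

**Theorem 4.2** ([9, Theorem 4.5]). *Let $B$ be diagonalizable, with $S$, $\lambda$ and $\alpha_1$ as above, and suppose that*

$$\int_{\mathbb R^d}\log\big(1+\alpha_1\|\operatorname{vec}(xx^*)\|_{B,S}\big)\,\nu_L(\mathrm{d}x)<-2\lambda . \tag{4.3}$$

*Then $Y$ has a stationary distribution $\mu$, and $\int\|y\|^k\mu(\mathrm{d}y)<\infty$ for every $k\in\mathbb N$ for which*

$$\int_{\mathbb R^d}\Big(\big(1+\alpha_1\|\operatorname{vec}(xx^*)\|_{B,S}\big)^k-1\Big)\,\nu_L(\mathrm{d}x)<-2\lambda k . \tag{4.4}$$

**Remark 4.3.** (i) The proof shows that the moment assertion of Theorem 4.2 holds for every stationary distribution. It also shows that the factor $\|S\|^2\|S^{-1}\|^2$ may be dropped from $\alpha_1$.

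(ii) For a given $\eta$, the best constants in (4.1) are $a=K_{\eta,A}$ and $b=-K_{\eta,B}$ in the notation of [10, Theorem 4.3].

(iii) Like the theorem in [9], these results do not assert that the stationary distribution is unique.

**Example 4.1.** Let $A=\alpha I_d$ with $\alpha\in\mathbb R$, and let $B$ be any matrix, diagonalizable or not, with $\lambda=\max\Re(\sigma(B))<0$. For $0<b<-2\lambda$, the matrix $\eta=\int_0^\infty \mathrm e^{bt}\mathrm e^{B^*t}\mathrm e^{Bt}\,\mathrm{d}t$ satisfies $\eta B+B^*\eta=-b\eta-I_d$. Thus (4.1) holds with $a=\alpha^2$. Taking $b$ close to $-2\lambda$, we find that a stationary distribution exists whenever $\int\log(1+\alpha^2\|x\|^2)\,\nu_L(\mathrm{d}x)<-2\lambda$.

## 5. Proofs and auxiliary results

### 5.1. Proof for Section 3

**Proof of Proposition 3.2.** Fix a path of $L$ and numbers $T,r>0$, and let $t\le T$ and $\|y\|\le r$. By variation of constants, (3.1) with $Y_0=y$ is equivalent to $Y=\Phi(Y)$, where

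$$\Phi(Z)_t=\mathrm e^{Bt}y\,\mathrm e^{B^*t}+\sum_{s\le t}\mathrm e^{B(t-s)}J(Z_{s-},\Delta L_s)\,\mathrm e^{B^*(t-s)}. \tag{5.1}$$

We have $\|J(z,x)\|\le\|A\|^2\|C+z\|\|x\|^2$. So $\Phi$ maps càdlàg paths in $\mathbb S_d^+$ to such paths, and for some $K\ge1$,

$$1+\|\Phi(Z)_t\|\le K+K\int_0^t(1+\|Z_{s-}\|)\,\mathrm{d}Q_s .$$

By (2.3), $\int_0^tQ_{s-}^n\,\mathrm{d}Q_s\le Q_t^{n+1}/(n+1)$ for $n\ge0$. Induction therefore shows that the iterates $Z^0=0$, $Z^{n+1}=\Phi(Z^n)$ satisfy $1+\|Z^n_t\|\le K\mathrm e^{KQ_t}$.

The square root is smooth on $\mathbb S_d^{++}$, so $z\mapsto(C+z)^{1/2}$ is Lipschitz on bounded subsets of $\mathbb S_d^+$. For each such subset there is thus a constant $K'$ such that all paths $Z,\tilde Z$ in it satisfy

$$\|\Phi(Z)_t-\Phi(\tilde Z)_t\|\le K'\int_0^t\|Z_{s-}-\tilde Z_{s-}\|\,\mathrm{d}Q_s . \tag{5.2}$$

Iterating gives $\|Z_t^{n+1}-Z_t^n\|\le K\mathrm e^{KQ_T}(K'Q_t)^n/n!$. Hence $Z^n$ converges, uniformly in $t\le T$ and $\|y\|\le r$, to a fixed point $Y^y$. Any two fixed points are bounded on $[0,T]$, and iterating (5.2) shows that they agree.

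By (5.1), (5.2) and induction, $Z^n_t$ is a measurable function of $(L_s)_{s\le t}$ and is continuous in $y$, uniformly in $t\le T$. The limit $Y_t^y$ inherits both properties. By uniqueness, $(Y^y_{t+u})_{u\ge0}$ is the solution started at $Y_t^y$ and driven by $(L_{t+u}-L_t)_{u\ge0}$. The latter is a copy of $L$ independent of $\mathcal F_t$, which gives the Markov property.

Finally, as in [10], the bound $Y^y_t\ge \mathrm e^{Bt}y\,\mathrm e^{B^*t}$ from (5.1) shows that $\|Y_t^y\|\to\infty$ as $\|y\|\to\infty$. Together with continuity in $y$ and dominated convergence, this yields $P_t\mathcal C_0\subset\mathcal C_0$. □

### 5.2. Proofs for Section 4

Let $\eta,a,b$ be as in Theorem 4.1. That theorem is unchanged when $\eta$ is rescaled, so we assume $\operatorname{tr}(\eta C)=1$ and set

$$w(y)=\operatorname{tr}(\eta(C+y))=1+\operatorname{tr}(\eta y),\qquad W_t=w(Y_t).$$

By (2.1),

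$$w(y)\ge1+\min\sigma(\eta)\,\|y\|\qquad\text{for }y\in\mathbb S_d^+. \tag{5.3}$$

Both parts of the theorem come from the following inequality.

**Lemma 5.1.** *Let $p\ge0$ with $m_p<\infty$. Let $g:[1,\infty)\to(0,\infty)$ be bounded and continuous with $g(uv)\le g(u)v^p$ for all $u,v\ge1$, and put $f(u)=\int_1^ug(v)v^{-1}\,\mathrm{d}v$. Then, for all $T>0$,*

$$E(f(W_T))\le E(f(W_0))+\int_0^TE\Big(g(W_s)\Big(\frac b{W_s}-b+m_p\Big)\Big)\,\mathrm{d}s . \tag{5.4}$$

**Proof.** Applying $w$ to (3.1) gives $W_t=W_0+\int_0^tD_s\,\mathrm{d}s+\sum_{s\le t}\Delta W_s$, where, by (2.1) and (4.1),

$$D_s=\operatorname{tr}\big((\eta B+B^*\eta)Y_s\big)\le-b\operatorname{tr}(\eta Y_s)=b-bW_s .$$

The jumps are $\Delta W_s=(\Delta L_s)^*M_s\,\Delta L_s$ with $M_s=(C+Y_{s-})^{1/2}A^*\eta A(C+Y_{s-})^{1/2}\in\mathbb S_d^+$. Since $\|M_s\|\le\operatorname{tr}(M_s)=\operatorname{tr}(A^*\eta A(C+Y_{s-}))\le aW_{s-}$, we have

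$$1\le W_s/W_{s-}\le1+a\|\Delta L_s\|^2 .$$

Consequently,

$$f(W_s)-f(W_{s-})=\int_1^{W_s/W_{s-}}g(W_{s-}v)\,\frac{\mathrm{d}v}v\le g(W_{s-})\,h(\Delta L_s),\qquad h(x):=\int_1^{1+a\|x\|^2}v^{p-1}\,\mathrm{d}v .$$

The chain rule (2.3) now gives

$$f(W_T)\le f(W_0)+\int_0^Tg(W_s)\Big(\frac b{W_s}-b\Big)\,\mathrm{d}s+\sum_{s\le T}g(W_{s-})\,h(\Delta L_s).$$

The time integral is bounded and all other terms are nonnegative, so we may take expectations. We have $\int h\,\mathrm{d}\nu_L=m_p$, and $W_{s-}=W_s$ for all but countably many $s$. Thus (2.2) yields (5.4). □

**Proof of Theorem 4.1.** (i) Let $Y_0=0$, so that $W_0=1$. For $n\in\mathbb N$, let $\mu_n=\frac1n\int_0^nP(Y_s\in\cdot)\,\mathrm{d}s$. Apply Lemma 5.1 with $p=0$, $g=1$, $f=\log$ and $T=n$. Since $\log W_n\ge0=\log W_0$, it gives

$$\mu_n(1/w)\ge1-m_0/b>0\qquad\text{for all }n .$$

Let $\mu$ be a vague limit point of $(\mu_n)$. By (5.3), $1/w\in\mathcal C_0$. Hence $\mu(1/w)>0$, and so $\mu\ne0$. For $\varphi\in\mathcal C_0$ and $t\ge0$, the Markov property gives

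$$|\mu_n(P_t\varphi)-\mu_n(\varphi)|=\frac1n\left|\int_n^{n+t}E(\varphi(Y_s))\,\mathrm{d}s-\int_0^tE(\varphi(Y_s))\,\mathrm{d}s\right|\le\frac{2t\sup|\varphi|}n .$$

As $P_t\varphi\in\mathcal C_0$, we obtain $\mu(P_t\varphi)=\mu(\varphi)$ in the limit. Therefore $\mu/\mu(\mathbb S_d^+)$ is a stationary distribution.

(ii) Let $\mu$ be any stationary distribution, and let $Y_0$ have law $\mu$ and be independent of $L$. For $\varepsilon>0$, apply Lemma 5.1 with $g(u)=u^p\mathrm e^{-\varepsilon u}$. Now $f$ is bounded and all $W_s$ have the same law. The terms involving $f$ in (5.4) therefore cancel, leaving

$$(b-m_p)\,E(g(W_0))\le b\,E(g(W_0)/W_0).$$

Put $q=\max(p,1)$. For $u\ge1$ we have $g(u)\le u^q$, that is, $g(u)/u\le g(u)^{1-1/q}$. By Jensen's inequality, the right-hand side above is at most $b\,(E(g(W_0)))^{1-1/q}$. Since $0<E(g(W_0))<\infty$, it follows that

$$E\big(W_0^p\,\mathrm e^{-\varepsilon W_0}\big)\le\Big(\frac b{b-m_p}\Big)^q .$$

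Monotone convergence as $\varepsilon\downarrow0$ gives (4.2), and (5.3) then gives $\int\|y\|^p\mu(\mathrm{d}y)<\infty$. □

**Proof of Theorem 4.2.** The map $x\mapsto\|S^{-1}x\|^2$ is a positive definite quadratic form on $\mathbb R^d$. Let $\eta\in\mathbb S_d^{++}$ be its matrix, so that

$$x^*\eta x=\|S^{-1}x\|^2=\|x\otimes x\|_{B,S}=\|\operatorname{vec}(xx^*)\|_{B,S}.$$

Take $a=\|A\otimes A\|_{B,S}$ and $b=-2\lambda$, which is positive by (4.3). Write $S^{-1}BS=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For $x\in\mathbb R^d$ and $z=S^{-1}x$,

$$x^*A^*\eta Ax=\|(A\otimes A)(x\otimes x)\|_{B,S}\le a\,x^*\eta x$$

and

$$x^*(\eta B+B^*\eta)x=\frac{\mathrm{d}}{\mathrm{d}t}\Big|_{t=0}\|S^{-1}\mathrm e^{Bt}x\|^2=2\sum_{j=1}^d\Re(\lambda_j)|z_j|^2\le-b\,x^*\eta x .$$

Thus (4.1) holds. The definition of $K_{2,B}$ and the inequality $\|S\|\|S^{-1}\|\ge1$ give

$$a\|x\|^2=a\|xx^*\|\le aK_{2,B}\|\operatorname{vec}(xx^*)\|_{B,S}\le\alpha_1\|\operatorname{vec}(xx^*)\|_{B,S}.$$

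So (4.3) implies $m_0<b$, and (4.4) implies $m_k<b$. Both assertions now follow from Theorem 4.1. □
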